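# Transfer from Good Agents in Multi-Armed Bandits: A Square Law for Causal Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit agent can reuse the confounded experience of other agents by converting it into causal bounds on the arms' rewards. The theory of this method says what happens when the bounds are informative, but not which agents produce informative bounds. We ask how good the source agents can be and still be useful. Let rewards be binary, and let the best of $K$ arms fail with probability $\eta$. A single source that outperforms the best arm is useless: no consistent algorithm can use it to beat the Lai–Robbins bound. Several such sources together can rule out an arm, but only if one of them fails with probability above $\eta^2$, and this square law is tight. With $m$ sources and $\eta\le1/2$, the critical failure rate is of order $\min\{\eta,\ \eta^2+1/K+1/\sqrt m\}$, and we find it exactly in a range of parameters. We also determine two thresholds for algorithms that use the full source distributions. For $\eta<1/2$, improving the Lai–Robbins constant becomes possible at a failure rate of order $\eta/\min\{m,2^K/\sqrt K\}$. Sublogarithmic regret requires a source that is no better than the best arm.

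## CCS Concepts

**•Computing methodologies → Causal reasoning and diagnostics;**

## Keywords

Causal Bounds; Transfer Learning; Instrumental Variables; Multi-Armed Bandits

## 1. INTRODUCTION

The agents that one would most like to learn from are those that perform well. An agent with better sensors than the learner can adapt its choices to a context that the learner never sees, and so can earn more than any fixed arm. The same context confounds its records, and the arms' expected rewards are then generally not identifiable.

Zhang and Bareinboim [16] showed how to use such records. They bound each mean $\mu_a$ by an interval $[l_a,h_a]$ and truncate the kl-UCB index at $h_a$. Their algorithm, B-kl-UCB, pulls an arm $O(\log\log T)$ times if $h_a$ is below the optimal mean $\mu^*$. Otherwise it has the guarantee of kl-UCB. Later work treats continuous outcomes [17], variance information [14], and contexts and estimated bounds [7]. The bounds themselves go back to Robins [13], Manski [11], and Balke and Pearl [1]. Richardson and Robins [12] allowed many instrument values, and Song et al. [15] characterized the compatible models for any number of treatments.

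These results take the source distribution as given. We know of none that determines how the usefulness of sharp causal bounds depends on the sources' performance. The closest studies of source quality rely on a model of the source. Hao et al. [9] show that better demonstrators help more when the learner knows how demonstrations are generated. Sharma et al. [14] extract bounds from an optimal source using known reward gaps. Causal bounds need no such model, and we find that without one, good performance limits what a source can teach.

Write $\eta=1-\mu^*$, and let $\varepsilon$ be the largest failure probability among $m$ source policies. Our contributions are the following:

1. With one source or two arms, $\varepsilon<\eta$ rules out any improvement on the Lai–Robbins bound. With three arms and several sources, it does not.

2. Causal bounds never rule out an arm when $\varepsilon\le\eta^2$, and $\eta^2$ is the best possible value. For $\eta\le 1/2$ we find the threshold for all $K$ and $m$ up to absolute constants. We also give an exact formula and a sharp asymptotic formula in two regimes.

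3. For arbitrary consistent algorithms and $\eta<1/2$, we locate the threshold for beating Lai–Robbins within a factor of four. It is governed by the width of the Boolean lattice. With at least $K-1$ sources, the threshold for $o(\log T)$ regret is exactly $\eta$.

4. These laws are specific to binary rewards. With three reward values, arbitrarily good sources can identify every mean.

## 2. PRELIMINARIES

We write $[K]=\{1,\dots,K\}$, $D^c=[K]\setminus D$, and $W_n=\binom n{\lfloor n/2\rfloor}$.

### 2.1 Multi-Armed Bandits

There are $K\ge2$ Bernoulli arms with means $\mu_x$. The optimal arm $a^*$ is unique and has mean $\mu^*\in(0,1)$. The *loss* of arm $x$ is $\eta_x=1-\mu_x$, and $\eta=\eta_{a^*}$. With $\Delta_x=\mu^*-\mu_x$ and $N_x(T)$ the number of pulls of $x$, the regret is $R_T=\sum_x\Delta_x\mathbb E[N_x(T)]$. Let $KL$ be the Bernoulli divergence. Without source data, the best coefficient of $\log T$ is the Lai–Robbins constant [10]

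$$\kappa_0=\sum_{x\ne a^*}\frac{\Delta_x}{KL(\mu_x,\mu^*)},$$

and kl-UCB attains it [2].

### 2.2 Structural Causal Model

An unobserved variable $U$, which includes all randomization, determines the potential rewards $Y_1,\dots,Y_K\in\{0,1\}$. Source $z\in[m]$ plays $X=f(z,U)$ and receives $Y=Y_X$. The target agent knows the law $P_z(x,y)$ of this pair exactly, and assumes nothing else about $f$ or $U$.

Task 1 of [16] is the case $m=1$. Task 2 is the case $P_z(x,y)=P(x,y\mid do(z))$, where $z$ is an instrument. Equivalently, $m$ different agents act in one environment.

Put $P_z(A,y)=\sum_{x\in A}P_z(x,y)$. The loss of source $z$ is $P_z([K],0)$, and the *source loss* of the instance is

$$\varepsilon=\max_z P_z([K],0).$$

Let $F=\{x:Y_x=0\}$ be the *failure set*, with true law $Q^*$. A law $Q$ of $F$ is *compatible* if some model with that law induces $P_1,\dots,P_m$. Let $\Theta$ be the set of mean vectors of compatible laws. The sharp causal bounds are $l_x=\min_{\theta\in\Theta}\theta_x$ and $h_x=\max_{\theta\in\Theta}\theta_x$.

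For disjoint $A,B\subseteq[K]$, define

$$Q[A,B]=Q(A\cap F=\emptyset,\ B\subseteq F),\qquad c_z(A,B)=1-P_z(A,0)-P_z(B,1).$$

We use the binary case of the characterization of Song et al.

**LEMMA 1** ([15, Theorem 1 and Corollary 1]). *A law $Q$ is compatible if and only if*

$$Q[A,B]\le c_z(A,B)\quad\text{for all $z$ and all disjoint $A,B\subseteq[K]$.}\tag{1}$$

In particular, $\Theta$ is compact and convex. One observation will be used repeatedly:

> **(∗)** If every arm fails with probability at least $\varepsilon$ under $Q$, then (1) holds whenever $B=\emptyset$.

Indeed, for $A\neq\emptyset$ we then have $Q[A,\emptyset]\le1-\varepsilon\le c_z(A,\emptyset)$.

## 3. THREE KINDS OF TRANSFER

A strategy may depend on $P_1,\dots,P_m$ and on $T$. It is *consistent* if $R_T=o(T^\beta)$ for every $\beta>0$ and every mean vector in $\Theta$. Let $\kappa$ be the infimum of $\limsup_T R_T/\log T$ at the true means, taken over consistent strategies. Then $\kappa\le\kappa_0$.

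**DEFINITION 1.** *The sources give a* gain *if $\kappa<\kappa_0$. They* prune *an arm $a$ if $h_a<\mu^*$. They make exploration* free *if $\kappa=0$. For given $K,m,\eta$, the thresholds $\tau_{\rm gain}$, $\tau_{\rm prune}$ and $\tau_{\rm free}$ are the infima of $\varepsilon$ over instances with the respective property.*

A pruned arm is one in case $C_1$ ($h_a<\max_x l_x$) or case $C_2$ ($\max_x l_x\le h_a<\mu^*$) of [16]. Table 1 summarizes our results.

| Threshold | Two arms | General $K,m$ | Infimum over $K,m$ |
|---|---|---|---|
| $\tau_{\rm gain}$ | $\eta$ | $\asymp\eta/\min\{m,2^K/\sqrt K\}$ | $0$ |
| $\tau_{\rm prune}$ | $\eta$ | $\asymp\min\{\eta,\ \eta^2+1/K+1/\sqrt m\}$ | $\eta^2$ |
| $\tau_{\rm free}$ | $\eta$ | $\ge\eta$, with equality if $m\ge K-1$ | $\eta$ |

Table 1: The source loss needed for each kind of transfer when $\eta<1/2$. The symbol $\asymp$ hides absolute constants.

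We pass from $\Theta$ to regret by a standard principle, due to Graves and Lai [8] (see also [3]). Let

$$\Lambda=\{\theta\in\Theta:\ \theta_{a^*}=\mu^*,\ \max_x\theta_x>\mu^*\}.$$

**LEMMA 2.** *(a) For every consistent strategy and every $\theta\in\Lambda$,*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{x\ne a^*}\mathbb E[N_x(T)]\,KL(\mu_x,\theta_x)\ge1 .$$

*(b) If weights $\alpha_x\ge0$ satisfy $\sum_{x\ne a^*}\alpha_xKL(\mu_x,\theta_x)\ge1$ for all $\theta\in\Lambda$, with $0\cdot\infty=0$, then $\kappa\le\sum_{x\ne a^*}\alpha_x\Delta_x$.*

PROOF. (a) Let $p$ and $p'$ be the expectations of $N_{a^*}(T)/T$ under $\mu$ and $\theta$. The change-of-measure inequality of [6] says that the sum is at least $KL(p,p')$, which is at least $p\log(1/p')-\log2$. Consistency gives $p\to1$ and $p'\le T^{-1+o(1)}$.

(b) Fix $\gamma>0$ and let $\delta=(\log T)^{-1/4}$. In stage 1, pull each arm $\lceil(\log T)^{3/4}\rceil$ times. In stage 2, pull $a^*$ a further $\lceil\log^2T\rceil$ times and each other arm $\lceil(1+\gamma)\alpha_x\log T\rceil$ times. A stage passes if each empirical mean from that stage is within $\delta$ of the corresponding $\mu_x$. If a stage fails, switch to a fresh run of kl-UCB. If both pass, commit to $a^*$.

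Under $\mu$, both stages pass with probability $1-o(1)$ by Hoeffding's inequality. The regret is therefore at most $(1+\gamma)\sum_x\alpha_x\Delta_x\log T+o(\log T)$.

Under a fixed $\theta\in\Theta\setminus\{\mu\}$, stage 2 is reached with probability $e^{-\Omega((\log T)^{3/4})}$, so its expected cost is $o(1)$. Committing can incur regret only if $\theta_{a^*}\ne\mu^*$ or $\theta\in\Lambda$. In the first case, stage 2 passes with probability $e^{-\Omega(\log^2T)}$. In the second, Chernoff's bound and lower semicontinuity of $KL$ bound this probability by

$$\exp\Big(-(1+\gamma)\log T\sum_{x\ne a^*}\alpha_x\inf_{|p-\mu_x|\le\delta}KL(p,\theta_x)\Big)\le T^{-1-\gamma+o(1)}.$$

So at every $\theta\ne\mu$ the strategy has the asymptotic guarantee of kl-UCB. It is therefore consistent. Let $\gamma\to0$. □

If $a$ is pruned, apply (b) with $\alpha_a=0$ and $\alpha_x=1/KL(\mu_x,\mu^*)$ for the other suboptimal arms. This shows that pruning gives a gain. A source that always plays one arm of loss slightly above $\eta$ prunes that arm. Hence

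$$\tau_{\rm gain}\le\tau_{\rm prune}\le\eta.\tag{2}$$

In every construction we may increase $m$ by repeating a source, and increase $K$ by adding arms that always fail and are never played.

## 4. THE CHALLENGE OF GOOD SOURCES

For a single source, the classical bound [11, 13] is $h_a=1-P_1(a,0)\ge1-\varepsilon$. So the source can prune an arm only if it earns less than the best arm. The Task 1 simulation of [16] illustrates this. Its reported lower bounds, $0.03$ and $0.21$, sum to the source's mean reward. That source earns about $0.24$, while the two arms earn $0.66$ and $0.36$.

The next theorem extends this obstruction to all consistent algorithms and to several sources.

**THEOREM 1.** *Let $M=\min\{m,W_{K-1}\}$. For every arm $a$, there is a compatible $Q$ under which $F\setminus\{a\}$ has its true law and $Q(a\in F)\le M\varepsilon$. Consequently, $\kappa=\kappa_0$ whenever $\varepsilon<\eta/M$.*

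PROOF. For the bound $m\varepsilon$, take the true model and reset $Y_a$ to $1$, except where some source plays $a$ and fails. No $P_z$ changes, and the exceptional event has probability at most $m\varepsilon$.

For the bound $W_{K-1}\varepsilon$, partition the subsets of $[K]\setminus\{a\}$ into $W_{K-1}$ chains under inclusion, which is possible by [4]. For each such subset $G$, let $u^*(G)=Q^*(F=G\cup\{a\})$. Go down each chain from its largest set, retaining $u^*$-mass until a total of $\varepsilon$ is retained or the chain ends. Call the retained mass $u(G)\le u^*(G)$, and define

$$Q(F=G\cup\{a\})=u(G),\qquad Q(F=G)=Q^*(F=G)+u^*(G)-u(G).$$

The law of $F\setminus\{a\}$ is unchanged, and $Q(a\in F)\le W_{K-1}\varepsilon$. We check (1) by cases:

- **Case 1.** $a\notin A$. Then $Q[A,B]\le Q^*[A,B]$.
- **Case 2.** $a\in A$, and $u(G)=u^*(G)$ for all $G\supseteq B$. Then $Q[A,B]=Q^*[A,B]$.
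- **Case 3.** $a\in A$, and $u(G)<u^*(G)$ for some $G\supseteq B$. The chain of $G$ retains mass $\varepsilon$ on sets containing $G$, and these all contain $B$. Therefore
$$Q[A,B]\le Q^*(B\subseteq F)-\varepsilon\le1-P_z(B,1)-P_z(A,0).$$

Now let $M\varepsilon<\eta$ and $a\ne a^*$. By convexity, for all small $\delta>0$, the set $\Lambda$ contains the vector obtained from $\mu$ by replacing $\mu_a$ with $\mu^*+\delta$. Lemma 2(a), with $\delta\to0$, gives $\liminf\mathbb E[N_a(T)]/\log T\ge1/KL(\mu_a,\mu^*)$. Summing over $a$ gives $\kappa\ge\kappa_0$. □

If $m=1$ or $K=2$, then $M=1$, and (2) gives $\tau_{\rm gain}=\tau_{\rm prune}=\eta$. This covers Tasks 1 and 2 in the two-armed form for which [16] gives explicit bounds and simulations.

Three arms behave differently. Let arms $b$ and $b'$ fail on disjoint events of probability $0.40$ and $0.41$, and let $a$ always fail. For each $x\in\{b,b'\}$, take two sources that play $x$ whenever it succeeds. On a part of the failure event of $x$ having probability $0.35$, the first plays $x$ and the second plays $a$. Elsewhere they play a successful arm. A fifth source always plays a successful arm in $\{b,b'\}$.

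By (1), every compatible $Q$ satisfies

$$Q(x\in F)\ge0.35,\qquad Q(x\in F,\ a\notin F)\le\eta_x-0.35,\qquad Q(b,b'\in F)=0 .$$

Hence $Q(a\in F)\ge0.30+0.29$. So $h_a\le0.41<\mu^*=0.6$, although every source earns at least $0.65$.

## 5. CAUSAL BOUNDS FROM GOOD SOURCES

We now determine how far this example can be pushed. The first limit holds for any number of arms and sources.

**THEOREM 2 (SQUARE LAW).** *If $\varepsilon\le\eta$, then $1-h_a\le\varepsilon\,\eta_a/\eta$ for every arm $a$. In particular, no arm is pruned when $\varepsilon\le\eta^2$.*

PROOF. Let $Q$ draw $F$ from $Q^*$ with probability $\varepsilon/\eta$, and set $F=\emptyset$ otherwise. Arm $x$ fails with probability $\varepsilon\eta_x/\eta\ge\varepsilon$, so (∗) applies. For $B\ne\emptyset$ we have $Q[A,B]\le Q^*[A,B]$. Thus $Q$ is compatible. □

In words, sources that each succeed as often as two independent attempts at the best arm leave every arm unpruned. Our main result shows that this limit is attained, and measures the cost of having finitely many arms and sources.

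**THEOREM 3.** *Let $N=\min\{K,\sqrt{2m}\}$.*

1. *For every fixed $\eta\in(0,1)$, $\tau_{\rm prune}\to\eta^2$ as $K,m\to\infty$.*
2. *If $(K-1)\eta$ is an integer, $K-1\ge\frac{2-\eta}{\eta(1-\eta)}$ and $m\ge2^K$, then*
$$\tau_{\rm prune}=\eta^2+\frac{1-\eta}{K-1}.$$
3. *For all $K\ge2$, $m\ge1$ and $\eta\le1/2$,*
$$\tfrac1{10}\min\{\eta,\ \eta^2+1/N\}\le\tau_{\rm prune}\le4\min\{\eta,\ \eta^2+1/N\}.$$
4. *If $\eta\to0$ and $N\eta\to\infty$, then $\tau_{\rm prune}=(1+o(1))(\eta^2+1/N)$.*

The proof uses three lemmas. The first refines Theorem 2 by placing extra failures on a few classes of arms. The second finds suitable classes. The third constructs sources that prune.

**LEMMA 3.** *Let $\eta^2<\varepsilon\le\eta$ and $\sigma=(\varepsilon-\eta^2)/(1-\eta)$. Suppose $[K]\setminus\{a\}$ is partitioned into $q\le1/\sigma$ classes, with $c_z(D^c,D)\ge\sigma$ for every class $D$ and every $z$. Then $h_a\ge\mu^*$.*

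PROOF. Note that $\sigma\le\varepsilon\le\eta$. Let $Q'$ give mass $\sigma$ to each class and mass $1-q\sigma$ to $\emptyset$. Put

$$\lambda=\eta/\eta_a\in[\eta,1],\qquad Q=\lambda Q^*+(1-\lambda)Q' .$$

Then $Q(a\in F)=\eta\ge\varepsilon$. For $x\ne a$,

$$Q(x\in F)\ge\lambda\eta+(1-\lambda)\sigma\ge\eta^2+(1-\eta)\sigma=\varepsilon,$$

so (∗) applies.

Let $B\ne\emptyset$. Then $Q'[A,B]=0$ unless some class $D$ has $B\subseteq D$ and $A\subseteq D^c$. Such a class is unique, and then $Q'[A,B]=\sigma\le c_z(D^c,D)\le c_z(A,B)$. Both $Q'$ and $Q^*$ satisfy this constraint, hence so does $Q$. Thus $Q$ is compatible and gives $a$ the mean $\mu^*$. □

**LEMMA 4.** *If $0<\varepsilon\le\eta/9$, then $[K]$ can be partitioned into at most $\sqrt{2m}+5m^{1/3}$ classes such that $P_z(D^c,1)\ge\varepsilon$ for every class $D$ and every $z$.*

PROOF. Write $w_z(D)=P_z(D,1)$. The total weight is at least $1-\varepsilon$, and each arm has weight at most $1-\eta$. Call $D$ *heavy* for $z$ if $w_z(D^c)<\varepsilon$. Subsets of a non-heavy set are non-heavy. Two disjoint sets cannot both be heavy for $z$, since $2\varepsilon<1-\varepsilon$.

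Build a graph on $[K]$ as follows. For each $z$ that gives weight at least $\varepsilon$ to two different arms, join two such arms by an edge. No independent set is heavy for such a $z$.

Call the remaining sources *diffuse*. For a diffuse source, remove an arm of largest weight. The other arms each weigh less than $\varepsilon$, and together weigh at least $\eta-\varepsilon\ge8\varepsilon$. Greedily form two disjoint blocks with weights in $[2\varepsilon,3\varepsilon)$, and put the rest in a third block. Each block weighs at least $2\varepsilon$.

Assign the arms independently and uniformly to $s=\lceil2m^{1/3}\rceil$ bins. If a given bin is heavy for a diffuse $z$, it holds more than half the weight of each of the three blocks. By Markov's inequality and independence, this has probability at most $(2/s)^3$. So the expected number of diffuse sources with a heavy bin is at most $8m/s^2$.

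Next, split each bin into as few independent sets as possible. A graph with $e$ edges needs at most $1+\sqrt{2e}$ colours, because an optimal colouring has an edge between every two colour classes [5]. Each bin spans at most $m/s^2$ edges in expectation. By Jensen's inequality, the expected total number of classes is at most $s+\sqrt{2m}$.

Finally, go through the diffuse sources. If a class is still heavy for $z$, split it into its parts inside and outside the first block of $z$. Each part misses a whole block, so neither is heavy for $z$. This adds at most one class for each source that had a heavy bin.

No heavy class remains, and the expected number of classes is at most

$$s+\sqrt{2m}+8m/s^2\le\sqrt{2m}+5m^{1/3}.$$

Some assignment achieves this bound. □

**LEMMA 5.** *Let $g\ge1$ and $1\le r<k$ be integers with $\rho=r/k\ge\eta$, and let $n=gk$. If $K\ge n+1$ and $m\ge n+\binom n2+g\binom k{r+1}$, then*

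$$\tau_{\rm prune}\le\eta\rho+\frac{1-\eta}n .$$

*When $r=1$, it suffices that $m\ge n+\binom n2$.*

PROOF. By (2), we may assume that the right side is below $\eta$. Fix $\varepsilon_0$ strictly between the two.

Arm $a$ always fails. There are also $n$ *good* arms, in $g$ groups of size $k$. Independently in each group, a uniformly random $r$-subset fails with probability $\eta/\rho$, and otherwise no arm fails. Each good arm has loss $\eta$, and some good arm always succeeds.

Two good arms fail together with probability $\eta^2$ if they are in different groups, and $\eta(r-1)/(k-1)$ if they are in the same group. Both values are at most $\eta\rho<\varepsilon_0$.

We use three types of sources. Each is listed with the constraint that (1) imposes on every compatible $Q$.

- **One per good arm $b$.** It plays $b$ when $b$ succeeds. When $b$ fails, it plays $b$ with probability $\varepsilon_0/\eta$ and a successful arm otherwise. This forces $Q(b\in F)\ge\varepsilon_0$.
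- **One per pair $\{b,b'\}$ of good arms.** It plays a successful member of the pair if there is one, and plays $a$ otherwise. This forces $Q(b,b'\in F,\ a\notin F)=0$.
- **One per $(r+1)$-subset $D$ of a group.** It plays a successful member of $D$. This forces $Q(D\subseteq F)=0$. For $r=1$ these sources are already of the second type.

Every source has loss at most $\varepsilon_0$. Under a compatible $Q$, at most $gr=n\rho$ good arms fail at once, and at most one fails when $a$ succeeds. Taking the expected number of failing good arms,

$$n\varepsilon_0\le1+(n\rho-1)\,Q(a\in F).$$

Since $n\rho\ge1$, the inequality $Q(a\in F)\le\eta$ would give $\varepsilon_0\le\eta\rho+(1-\eta)/n$, which is false. Hence $h_a<\mu^*$.

It remains to make the optimal arm unique. Fix a good arm $b_0$. On an independent event of probability $\delta$, let all other arms fail, without changing any source's action. Now $b_0$ is the unique optimum, its loss is $\eta$, and the source loss is at most $\varepsilon_0+\delta$.

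Arm $a$ is still pruned for small $\delta$. Otherwise there would be compatible laws with $Q(a\in F)\le\eta$ along a sequence $\delta\to0$, and a limit point would satisfy (1) at $\delta=0$. Finally, let $\delta\to0$ and let $\varepsilon_0$ decrease to the stated bound. □

In this construction the first-type source for $b_0$ gives $l_{b_0}=\mu^*$. So $a$ is in case $C_1$, and B-kl-UCB never pulls it.

PROOF (**of Theorem 3**). We first derive two lower bounds. By Theorem 2, we need only consider $\varepsilon>\eta^2$. In Lemma 3, the condition $q\le1/\sigma$ is equivalent to $\varepsilon\le\eta^2+(1-\eta)/q$.

For singleton classes, $c_z(D^c,D)\ge\eta-\varepsilon$. This is at least $\sigma$ exactly when $\varepsilon\le\eta/(2-\eta)$. Thus

$$\tau_{\rm prune}\ge\min\Big\{\frac\eta{2-\eta},\ \eta^2+\frac{1-\eta}{K-1}\Big\}.\tag{3}$$

For the classes of Lemma 4, with $a$ deleted, $c_z(D^c,D)\ge P_z(D^c,1)\ge\varepsilon\ge\sigma$. Together with (3), this gives

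$$\tau_{\rm prune}\ge\min\Big\{\frac\eta9,\ \eta^2+\frac{1-\eta}{q_0}\Big\},\qquad q_0=\min\{K-1,\ \sqrt{2m}+5m^{1/3}\}.\tag{4}$$

*Part 1.* Theorem 2 gives the lower bound. For the upper bound, apply Lemma 5 with $g=1$ and $r=\lceil k\eta\rceil$, and let $k\to\infty$.

*Part 2.* The condition on $K-1$ says that the second term in (3) is the minimum. Lemma 5 with $g=1$, $k=K-1$ and $r=k\eta$ matches it, using at most $2^K$ sources.

*Part 3.* The lower bound follows from (4), since $q_0\le5N$ and $1-\eta\ge1/2$. If $N\eta<4$, the upper bound follows from (2).

Let $N\eta\ge4$. Take $r=1$ and $k=\lfloor1/\eta\rfloor\ge2$, so that $\eta\le\rho\le\eta/(1-\eta)$. Let $n$ be the largest multiple of $k$ with $n\le N-1$. Then $n\ge N-2/\eta\ge N/2$. Also $n+1\le K$ and $n+\binom n2\le N^2/2\le m$. Lemma 5 gives

$$\tau_{\rm prune}\le\frac{\eta^2}{1-\eta}+\frac1{N-2/\eta}\le2\Big(\eta^2+\frac1N\Big).\tag{5}$$

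Combine this with (2).

*Part 4.* Here $q_0\le(1+o(1))N$ and $\eta^2+1/N=o(\eta)$. So (4) matches the first inequality in (5). □

## 6. MULTI-ARMED BANDITS WITH GOOD SOURCES

An algorithm may use all of $\Theta$ rather than its coordinate ranges, so that pulling one arm gives information about another. The next theorem shows that such algorithms escape the square law, and that Theorem 1 is tight up to a constant.

**THEOREM 4.** *Let $\eta<1/2$ and $M=\min\{m,W_{K-1}\}$. Then*

$$\eta/M\le\tau_{\rm gain}\le4\eta/M .$$

*If $K>m\ge3$, then $\eta/m\le\tau_{\rm gain}\le\eta/(m-1)$.*

PROOF. The lower bounds follow from Theorem 1.

For the upper bounds, take integers with $n/2\le r<n$, and put $S=\binom nr$. Among arms $1,\dots,n$, a uniformly random $r$-subset $G$ fails, so each has loss $r/n>\eta$. Two further arms $a^*$ and $a$ fail independently of $G$, with probabilities $\eta$ and $p\in(\eta,1)$. The sources are:

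- **One per $(r+1)$-subset $D\subseteq[n]$.** It plays an arm of $D\setminus G$. This forces $Q(D\subseteq F)=0$.
- **One per $r$-subset $B\subseteq[n]$.** It plays an arm of $B\setminus G$ if $G\ne B$, and plays $a$ otherwise. This forces $Q[\{a\},B]\le(1-p)/S$.

The source loss is $p/S$. Let $Q$ be compatible with mean vector $\theta$, and let $J=|F\cap[n]|$. Then $J\le r$ almost surely, and

$$\theta_a\le\sum_{B}Q[\{a\},B]+Q(J<r)\le1-p+\mathbb E_Q[r-J]=\mu_a+\sum_{b=1}^n(\theta_b-\mu_b).\tag{6}$$

Set $\alpha_x=1/KL(\mu_x,\mu^*)$ for $x\notin\{a,a^*\}$. Set

$$\gamma=\min\{1/2,\ 2\alpha_1(\Delta_a/n)^2\},\qquad\alpha_a=\frac{1-\gamma}{KL(\mu_a,\mu^*)} .$$

We check the condition of Lemma 2(b). Let $\theta\in\Lambda$. If $\theta_x>\mu^*$ for some $x\ne a$, the term for $x$ is at least $1$. Otherwise $\theta_a>\mu^*$, and the term for $a$ is at least $1-\gamma$. By (6), some $b\in[n]$ then has $\theta_b-\mu_b>\Delta_a/n$. By Pinsker's inequality, its term is at least $\gamma$.

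Hence $\kappa<\kappa_0$. Letting $p\downarrow\eta$, we obtain

$$\tau_{\rm gain}\le\eta\Big/\binom nr\qquad\text{if }K\ge n+2\text{ and }m\ge\binom nr+\binom n{r+1}.$$

The choice $n=m-1$, $r=n-1$ proves the second claim.

For the first claim, (2) suffices when $M\le4$. Otherwise $K\ge5$ and $m\ge5$. Let $n\ge2$ be the largest integer with $n\le K-2$ and $2W_n\le m$, and take $r=\lceil n/2\rceil$. Since $W_{n+1}\le2W_n$, maximality gives $W_n\ge W_{K-1}/2$ or $W_n>m/4$. In both cases $W_n\ge M/4$. □

Nearly perfect sources can thus lower the coefficient of $\log T$. They cannot make it zero.

**THEOREM 5.** *If $\varepsilon<\eta$, every consistent strategy has $\liminf R_T/\log T>0$. Hence $\tau_{\rm free}\ge\eta$, with equality when $m\ge K-1$.*

PROOF. For $t\in[0,1]$, define $Q_t$ as follows. Draw $F$ from $Q^*$. If $a^*\notin F$, replace $F$ by $\emptyset$ with probability $t$. Under $Q_t$, arm $x$ has loss

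$$\eta_x(t)=\eta_x-t\,Q^*(x\in F,\ a^*\notin F).$$

In particular, $\eta_{a^*}(t)=\eta$ for all $t$.

Some arm $b$ has $\eta_b(1)=Q^*(b,a^*\in F)<\eta$. Otherwise all arms would fail whenever $a^*$ does, and every source would have loss at least $\eta$. By continuity, there is a $t$ with $\varepsilon<\min_x\eta_x(t)<\eta$.

For this $t$, (∗) applies, and $Q_t[A,B]\le Q^*[A,B]$ for $B\ne\emptyset$. So $Q_t$ is compatible, and its mean vector $\theta$ lies in $\Lambda$. Since $\mu_x\le\theta_x<1$, every $KL(\mu_x,\theta_x)$ is finite. Lemma 2(a) then forces $\Omega(\log T)$ pulls of suboptimal arms.

If $m\ge K-1$, give each suboptimal arm a loss slightly above $\eta$ and a source that always plays it. Then $\Lambda=\emptyset$, and Lemma 2(b) gives $\kappa=0$. □

**Remark (revisiting the canonical tasks).** In Task 1, a contextual agent that outperforms the best fixed arm cannot improve the target's leading-order regret. The same holds in two-armed Task 2 when every source action $do(z)$ outperforms the best arm. With many arms and source actions, the best possible outcome in Task 2 has three regimes:

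- For $0<\varepsilon\le\eta^2$, a gain is possible, but no arm can be pruned.
- For $\eta^2<\varepsilon<\eta$, arms can be pruned, but regret remains logarithmic.
- For $\varepsilon>\eta$, exploration can be free.

## 7. EXAMPLES

Table 2 evaluates $1-\tau_{\rm prune}$ when the number of sources is unrestricted. If every source earns more than the listed value, no arm can be pruned. The entries come from Theorems 1 and 3; no simulation is involved.

| $\mu^*$ | $K=2$ | $K=31$ | $K=101$ | $K\to\infty$ |
|---|---|---|---|---|
| $0.5$ | $0.5$ | $11/15$ | $0.745$ | $0.75$ |
| $0.9$ | $0.9$ | $0.96$ | $0.981$ | $0.99$ |

Table 2: The critical mean reward of the sources.

Our last example shows that binary rewards are essential. With two nearly equal kinds of success, a source can reveal its context at almost no cost.

**THEOREM 6.** *For every $\delta\in(0,1)$ there is an instance with rewards in $\{0,1-\delta,1\}$ and $\mu^*=1/2$, in which every source has mean reward at least $1-2\delta$ and every arm's mean is identified.*

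PROOF. Let $U$ be uniform on $[n]$, where $n\ge\max\{6,1/\delta\}$ is even. One arm pays $1$ if $U\le n/2$ and $0$ otherwise. For each pair $i<j$, one arm pays $1$ if $U=i$, pays $1-\delta$ if $U=j$, and pays $0$ otherwise. The first arm is optimal. Let $v^i$ be the vector of rewards when $U=i$.

Take one source for each $v\in\{0,1-\delta,1\}^K$. When $U=i$, it plays an arm $x$ with $v^i_x\ne v_x$, choosing one with $v^i_x\neq0$ if possible. If $v^i=v$, it plays any arm.

At most one $i$ lacks such a nonzero choice. If both $i$ and $j$ lacked one, then $v$ would equal both $1$ and $1-\delta$ on the arm of that pair. So the source has mean reward at least $1-\delta-1/n\ge1-2\delta$.

In any compatible model, source $v$ records $Y=v_X$ whenever the reward vector equals $v$. The probability of that vector is therefore at most $P_v(Y=v_X)$. This is $1/n$ for $v\in\{v^1,\dots,v^n\}$ and $0$ otherwise. These upper bounds sum to one, so they determine the law of the reward vector. □

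## 8. CONCLUSION

We determined how well confounded sources can perform while remaining useful to a Bernoulli bandit learner. One source must be no better than the best arm. A collection of sources can prune an arm at losses down to the square of the best arm's loss, and no further. Algorithms that use the full source distributions can profit from still better sources, but their regret stays logarithmic.

The impossibility results hold for every instance. The matching constructions are extremal: their sources see a context that determines all rewards, and are coordinated to be informative. It remains open which thresholds apply when each source must maximize its reward given its own sensors. The exact value of $\tau_{\rm prune}$ when $K$ or $\sqrt m$ is of order $1/\eta$ is also open.
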